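# How Much Stability Does Nonepisodic RL Need? Sharp Regret under State-Dependent Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far the $O(\Gamma_T\sqrt T)$ regret bound of NeoRL (Sukhija et al., 2024) extends. That bound concerns RKHS dynamics learned from one trajectory, under a Lyapunov drift condition and Gaussian noise of constant variance. We show that once the variance depends on the state, the drift rate $\gamma$ enters the *exponent* of the regret. When the Lyapunov function is a norm, the bound survives, up to logarithms, if and only if $\gamma\le\sqrt{2/\pi}$. For every $\gamma$ we prove upper and lower bounds that match in $T$ and $\Gamma_T$ up to logarithms. As $\gamma\to1$, the exponent of $T$ tends to $2/3$ for isotropic noise and to $1$ for diagonal noise. For the RBF kernel with isotropic noise we also determine the exact exponent. It exceeds $1/2$ for every $\gamma>0$ once the state dimension is large enough.

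## 1 Introduction

An agent that learns without resets needs the system itself to bring it back from bad states. Sukhija et al. (2024) express this through a *bounded energy* assumption: a Lyapunov function contracts in expectation by a factor $\gamma<1$, up to an additive constant. Their algorithm NeoRL then has regret $O(\Gamma_T\sqrt T)$, where $\Gamma_T$ is the maximum information gain of the kernel. They work with constant noise variance, remark that the analysis extends to a state-dependent variance, and leave lower bounds open.

The state-dependent case matters for two reasons. It is what probabilistic ensembles model in practice (Chua et al., 2018). It is also the case in which the drift condition has content. Dynamics from a bounded kernel are bounded, so with a bounded noise level the drift condition holds automatically, for every $\gamma$, and the remark is correct. The condition becomes a restriction only when the noise grows with the state.

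We determine what it guarantees there. A stable system driven by Gaussian noise can have power-law tails, and its rare excursions can dominate the regret.

**Contributions**

1. We prove lower bounds for all learners. For every $\gamma>\sqrt{2/\pi}$ there is a fixed one-dimensional problem with $\Gamma_T=O(\log^3T)$ whose minimax regret exceeds $\sqrt T$ by a power of $T$. For constant noise, $\Gamma_T\sqrt T$ is optimal up to logarithms as a function of $T$ and $\Gamma_T$.
2. We show that a noise-weighted version of NeoRL matches these bounds for every $\gamma$ and every norm. For arbitrary Lyapunov functions and isotropic noise it has regret $\tilde O((\Gamma_TT)^{2/3})$, and no smaller exponent is valid for all $\gamma$.
3. We find the optimal exponent for the RBF kernel with isotropic noise in every dimension $d$. Square-root regret is guaranteed only below a threshold on $\gamma$ of order $d^{-1/2}$.

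## 2 Problem Setting

We consider the system
$$x_{t+1}=f^*(x_t,u_t)+S(x_t)w_t,\qquad x_t\in\mathbb R^d,\quad u_t\in\mathcal U\subseteq\mathbb R^{d_u},\quad w_t\overset{\text{i.i.d.}}{\sim}\mathcal N(0,I).$$
The matrix $S=\operatorname{diag}(\sigma_1,\dots,\sigma_d)$ is continuous in $x$, with $\sigma_j\ge\sigma_0>0$. We call such noise *diagonal*, and *isotropic* if $S(x)=\sigma(x)I$. The learner knows $S$ and the continuous cost $c\ge0$, but not $f^*$. We write $z_t=(x_t,u_t)$, and $\mathcal F_t$ for the history up to and including $z_t$.

**Task** Let $\Pi$ be a class of continuous policies, and let $A(\pi,f)$ be the long-run average cost of $\pi$ under dynamics $f$. The regret is
$$R_T=\mathbb E\sum_{t<T}c(z_t)-TA^*,\qquad A^*=\inf_{\pi\in\Pi}A(\pi,f^*).$$
Our upper bounds hold for any $\Pi$ and use only policies from $\Pi$. In our lower bounds, $\Pi$ consists of all continuous policies, and the learner may be any randomized, history-dependent rule that knows $T$.

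### 2.1 Assumptions

**Assumption 2.1 (RKHS dynamics).** The kernel $k$ is continuous, $k(z,z)\le1$, and $\|f^*_j\|_k\le B$ for all $j$.

Thus $f^*$ takes values in $\mathcal B=[-B,B]^d$. Let $\Gamma_T$ be the supremum of $\frac12\log\det(I+\sigma_0^{-2}K_T)$ over kernel matrices $K_T$ of $T$ points, or $1$ if that is larger.

**Assumption 2.2 (Bounded energy at rate $\gamma\in(0,1)$).** There is a uniformly continuous $V\ge0$, with $V(x)\to\infty$ as $\|x\|\to\infty$, such that for all $x$ and $\pi\in\Pi$,
$$\mathbb E\,V\big(f^*(x,\pi(x))+S(x)w\big)\le\gamma V(x)+K,\qquad c(x,\pi(x))\le C_c(1+V(x)).$$

Sukhija et al. allow each policy its own function $V^\pi$, all comparable to each other. Any one of them can serve as $V$, by the proof of Lemma 2.3(a) below. As in their proof, $C_c$ is uniform over $\Pi$. Their moment conditions on the noise hold at each state in all our examples, though not uniformly over states.

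We put $W=1+V$ and take $T\ge3$. The symbols $\lesssim$ and $O(\cdot)$ hide constants that depend on $d,B,S,V,\gamma,K,C_c,x_0$, and on $d_u$ in Theorem 3.3 only. They do not depend on $T$, $k$ or $f^*$. The symbol $\tilde O$ also hides powers of $\log T$.

For a standard normal $g$, let $\kappa_q=(\mathbb E|g|^q)^{1/q}/\mathbb E|g|$. This increases from $1$ to $\infty$ on $q\ge1$. The **tail index** $p=p(\gamma)>1$ is defined by
$$\gamma\,\kappa_p=1 .$$
Since $\kappa_2=\sqrt{\pi/2}$, we have $p\ge2$ exactly when $\gamma\le\sqrt{2/\pi}$. We write $p_m=\min\{p,m\}$.

Call a process *admissible* if it starts at $x_0$ and satisfies $x_{t+1}=m_t+S(x_t)w_t$ with $\mathcal F_t$-measurable $m_t\in\mathcal B$.

**Lemma 2.3 (Moments of the energy).** *Under Assumptions 2.1 and 2.2, the following hold for every admissible process.*

*(a) $\mathbb EW(m+S(x)w)\le\gamma W(x)+O(1)$ for all $x$ and $m\in\mathcal B$. Hence $\sup_t\mathbb EW(x_t)\lesssim1$.*

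*(b) If $V$ is a norm, then $\max_j\sigma_j(x)\lesssim W(x)$, and $\sup_t\|W(x_t)\|_{L^q}\lesssim1/(p-q)$ for $1\le q<p$.*

## 3 Weighted NeoRL

We change NeoRL in two ways: observations are weighted by their noise level, and policy switches are delayed. For the RBF kernel we also localize the model.

Let $\mathcal Q$ be a finite family of disjoint cells in $\mathbb R^d$. Unless stated otherwise, $\mathcal Q=\{\mathbb R^d\}$. Let $\Gamma$ be the largest information gain $\Gamma_T$ of $k$ on a set $Q\times\mathcal U$. For each cell $Q$ and coordinate $j$, put
$$\Lambda_t^{Q,j}=I+\sum_{i<t:\,x_i\in Q}\frac{k_{z_i}\otimes k_{z_i}}{\sigma_j(x_i)^2},\qquad k_z=k(z,\cdot).$$
For $z\in Q\times\mathcal U$, the GP posterior mean and variance are
$$\mu_{t,j}(z)=\Big\langle k_z,(\Lambda_t^{Q,j})^{-1}\sum_{i<t:\,x_i\in Q}\frac{x_{i+1,j}\,k_{z_i}}{\sigma_j(x_i)^2}\Big\rangle,\qquad \omega_{t,j}(z)^2=\langle k_z,(\Lambda_t^{Q,j})^{-1}k_z\rangle .$$
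Outside the cells we set both to zero. We clip $\mu_{t,j}$ to $[-B,B]$ and write $\mathcal D_t=\prod_{Q,j}\det\Lambda^{Q,j}_t$.

> **Algorithm 1: Weighted NeoRL**
>
> **Init:** $t_0=0$, $\ \beta=B+\sqrt{2\Gamma+2\log(d|\mathcal Q|T)}$, $\ H_0=\lceil\log T/\log(1/\gamma)\rceil$.
>
> **For** $n=0,1,\dots$, until time $T$:
> 1. Let $\mathcal M_n$ be the set of measurable $\mathcal B$-valued $f$ with $|f_j-\mu_{t_n,j}|\le\beta\,\omega_{t_n,j}$ for all $j$.
> 2. Choose $(\pi_n,f_n)\in\Pi\times\mathcal M_n$ minimizing $A(\pi,f)$ to within $1/T$.
> 3. Run $\pi_n$ until the first time $\tau_n$ with $\mathcal D_{\tau_n}>2\mathcal D_{t_n}$.
> 4. Run $\pi_n$ for $H_0$ more steps, and set $t_{n+1}=\tau_n+H_0$.

As in NeoRL, step 2 is a planning oracle, whose output we take to be measurable in the data.

**Picking the horizon** The price of a switch is proportional to the energy at the switching time. The trigger $\tau_n$ may fall in the middle of a large excursion. Waiting $H_0$ further steps brings the expected energy back to $O(1)$.

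### 3.1 Theoretical Results

Define
$$\alpha_{\rm iso}=\frac{p_2}{2+p_2},\qquad\alpha_{\rm diag}=1-\frac1{p_2}.$$
Both equal $1/2$ if $\gamma\le\sqrt{2/\pi}$, and both are smaller otherwise.

**Theorem 3.1 (Upper bounds).** *Let Assumptions 2.1 and 2.2 hold. Algorithm 1 satisfies*
$$R_T=\tilde O\big(\Gamma_T^{2\alpha}\,T^{1-\alpha}\big)$$
*with*

- *$\alpha=\alpha_{\rm diag}$, if $V$ is a norm;*
- *$\alpha=\alpha_{\rm iso}$, if $V$ is a norm and the noise is isotropic;*
- *$\alpha=1/3$, if $V$ is arbitrary and the noise is isotropic.*

**Theorem 3.2 (Lower bounds).** *Fix $\gamma\in(0,1)$ and $B>0$. Take either isotropic noise with $d=1$ and $\alpha=\alpha_{\rm iso}$, or diagonal noise with $d=2$ and $\alpha=\alpha_{\rm diag}$. There are a matrix $S$ of that type, a cost and a norm $V$ such that Assumption 2.2 holds at rate $\gamma$ for all $\mathcal B$-valued dynamics, and the following hold for all large $T$.*

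*(a) For each integer $1\le D\le\sqrt T$ there is a kernel on $\mathbb R^d\times[-1,1]^D$ with $\Gamma_T\le D\log(1+T)$ for which every learner has*
$$\sup_{f^*}R_T\gtrsim D^{2\alpha}\,T^{1-\alpha}.$$

*(b) There is a kernel on $\mathbb R^d\times[-1,1]$, independent of $T$, with $\Gamma_T=O(\log^3T)$ for which every learner has*
$$\sup_{f^*}R_T\ge T^{1-\alpha}e^{-O(\sqrt{\log T})}.$$

*The suprema are over dynamics satisfying Assumption 2.1. If $\gamma\le\sqrt{2/\pi}$, one can take $S=I$.*

The RBF kernel needs separate treatment, because its information gain on all of $\mathbb R^d$ is linear in $T$.

**Theorem 3.3 (RBF kernel).** *Let $k(z,z')=e^{-\|z-z'\|^2/2}$ and $\mathcal U=[-1,1]^{d_u}$, and put*
$$\vartheta=\frac{3d+4}{4d+4+2p_{d+2}}=\max\Big\{\frac12,\ \frac{3d+4}{4d+4+2p}\Big\}.$$

*(a) Let Assumptions 2.1 and 2.2 hold, with isotropic noise and a norm $V$. Run Algorithm 1 with the unit cubes that tile $[-r,r)^d$, where $r=\lceil T^{1/(2d+2+p_{d+2})}\rceil$. Then $R_T=\tilde O(T^\vartheta)$.*

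*(b) For all $d,\gamma,B$ and $\delta>0$, there are an isotropic $S$, a cost and a norm $V$, satisfying Assumption 2.2 at rate $\gamma$, for which every learner has $\sup_{f^*}R_T\gtrsim T^{\vartheta-\delta}$ for all large $T$. For $d=1$ one can take $\delta=0$.*

The RBF exponent is $1/2$ exactly when $\gamma\le1/\kappa_{d+2}$, and this threshold is asymptotic to $\sqrt{2e/(\pi d)}$. For fixed $\gamma$, the exponent tends to $3/4$ as $d\to\infty$.

| $\gamma$ | $p$ | Isotropic, polylogarithmic $\Gamma_T$ | Diagonal, polylogarithmic $\Gamma_T$ | RBF, $d=1$ |
|---|---|---|---|---|
| $\le\pi^{-1/3}\approx0.68$ | $\ge3$ | $1/2$ | $1/2$ | $1/2$ |
| $\sqrt{2/\pi}\approx0.80$ | $2$ | $1/2$ | $1/2$ | $7/12$ |
| $0.9$ | $\approx1.41$ | $\approx0.59$ | $\approx0.71$ | $\approx0.65$ |
| $\to1$ | $\to1$ | $\to2/3$ | $\to1$ | $\to7/10$ |

*Table 1: The optimal exponent of $T$ when $V$ is a norm.*

**Proof sketch** The sharp comparison of Gaussian moments turns the drift condition into moment bounds of every order below $p$. A scalar system shows that this is all it gives: states of energy $r$ are visited about $n=Tr^{-p}$ times. The three exponents come from three ways of hiding information at these states.

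- With isotropic noise, a wrong action there costs $O(1)$, and detecting it takes $r^2$ visits. Setting $n=r^2$ gives regret $T^{2/(2+p)}$.
- With diagonal noise, a quiet coordinate can determine the cost of a large one, so a wrong action costs $r$. Setting $n=1$ gives $T^{1/p}$.
- The RBF ball has room for $r^d$ independent bumps of height $r^{-d/2}$, each of which takes $r^{d+2}$ visits to learn. Setting $n=r^{2d+2}$ gives $T^\vartheta$ when $p\le d+2$.

The full proofs are in Appendices A–C.

## 4 Hard Systems

Put $b=\mathbb E|g|=\sqrt{2/\pi}$, $\rho=\gamma/b$ and $s(y)=1+\rho|y|$. Write the state as $x=(y,v)$ with $y\in\mathbb R$, and start at $x_0=0$. In both systems the unknown is one scalar function $f$.

**System I (isotropic, any $d$)** Let
$$S=s(y)I,\qquad f^*=(f,0,\dots,0),\qquad c=|y|-y,\qquad\lambda(x)=1.$$
Since $b\,s(y)=b+\gamma|y|$, Assumption 2.2 holds for $d=1$ with $V=|y|$ at rate $\gamma$. For $d\ge2$ it holds at any rate above $\gamma$, with $V=|y|+a\|v\|$ and $a>0$ small. We also allow $\gamma=0$ here. This gives $S=I$, which satisfies the assumption at every rate.

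**System II (diagonal, $d=2$)** Let
$$S=\operatorname{diag}(s(y),1),\qquad f^*=(0,f),\qquad c=|y|(1-\sin v),\qquad\lambda(x)=be^{-1/2}s(y).$$
Assumption 2.2 holds with $V=|y|+|v|$ at rate $\gamma$.

The weight $\lambda$ measures how much one unit of $f$ lowers the future cost.

**Lemma 4.1 (Cost identity).** *Let $|f|\le1$ and $A_0=b/(1-\gamma)$. In both systems, for every learner and every $T$,*
$$\mathbb E\sum_{t<T}c(z_t)=TA_0-\mathbb E\sum_{t<T}\lambda(x_t)\big(f(z_t)+\eta_t\big)+O(1),\qquad|\eta_t|\lesssim f(z_t)^2 .$$

*Proof.* Write $m=f(x,u)$, and let $x_+$ be the next state.

In System I take $h=|y|/(1-\gamma)-y$. For $s\ge1$, the function $m\mapsto\mathbb E|m+sg|$ is even and has second derivative in $[0,1]$. It therefore equals $bs+O(m^2)$, and
$$c+\mathbb Eh(x_+)-h(x)=A_0-m+O(m^2).$$

In System II take $h=|y|/(1-\gamma)-|y|\sin v$. The two coordinates of $x_+$ are independent, and $\mathbb E\sin(m+g)=e^{-1/2}\sin m$. Hence
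$$c+\mathbb Eh(x_+)-h(x)=A_0-\lambda(x)\sin m.$$

In both cases, sum over $t$ and use $\mathbb E|h(x_T)|\lesssim\mathbb E|y_T|\lesssim1$. ∎

## 5 Related Work

**Nonepisodic RL for nonlinear systems** The closest work is Sukhija et al. (2024). Our regret decomposition and use of Harris' theorem follow theirs, which builds on Jaksch et al. (2010) and Kakade et al. (2020). SOMBRL (Sukhija et al., 2025) obtains $O(\Gamma_T^{3/2}\sqrt T)$ with a simpler planner under the same assumptions. Croissant et al. (2024) and Muehlebach et al. (2025) treat other model classes, with noise of bounded scale. We know of no earlier regret bounds for RKHS dynamics with an unbounded noise level.

**Unbounded state spaces** Flynn et al. (2026) analyze episodic GP control by confining the states to a ball of radius $O(\sqrt{\log T})$. In our systems the relevant radius is a power of $T$. Lu and Chen (2026) prove matching sample complexity bounds under geometric drift, for countable MDPs with bounded rewards and a generative model. Our truncation in Theorem 3.3 resembles their Lyapunov core. Hu and Simchi-Levi (2026) combine Sobolev norm constraints with bounded occupancy densities to obtain sharp episodic rates. Theorem 3.3 uses a related argument with polynomially decaying densities. Cell-wise GP models appear in Janz et al. (2020).

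**Heteroscedastic and heavy-tailed bandits** Noise-weighted kernel regression is used by Kirschner and Krause (2018), and variance-dependent lower bounds are given by He and Gu (2025). The exponent $1/p$ is familiar for rewards with only $p$ moments (Bubeck et al., 2013; Zhuang and Sui, 2021). There the tail index is an assumption on the observations. Here the cost is known, every observation is conditionally Gaussian, and the tail index is derived from $\gamma$. The constant-noise case of Theorem 3.2 embeds a standard linear bandit lower bound in the manner of Dani et al. (2008).

**Tails of stable systems** Our hard systems are of ARCH type (Engle, 1982), and their power-law tails follow from Kesten (1973) and Goldie (1991). That no norm in any dimension gives heavier tails follows from the S-inequality of Latała and Oleszkiewicz (1999).

## 6 Conclusion

With state-dependent noise, bounded energy does not by itself give square-root regret. For norms, the rate of contraction determines the optimal exponent, and weighted optimism attains it. Our upper bounds assume a known noise matrix and a planning oracle, and they inherit the large constants of Harris' theorem. We have not optimized logarithmic factors. For Lyapunov functions that are not norms, we have not determined the exponent at each fixed $\gamma$.

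## References

- Abbasi-Yadkori, Y. *Online Learning for Linearly Parametrized Control Problems.* PhD thesis, University of Alberta, 2012.
- Abbasi-Yadkori, Y. and Szepesvári, C. Regret bounds for the adaptive control of linear quadratic systems. *COLT*, 2011.
- Bubeck, S., Cesa-Bianchi, N., and Lugosi, G. Bandits with heavy tail. *IEEE Trans. Inf. Theory*, 2013.
- Chua, K., Calandra, R., McAllister, R., and Levine, S. Deep reinforcement learning in a handful of trials using probabilistic dynamics models. *NeurIPS*, 2018.
- Croissant, L., Abeille, M., and Bouchard, B. Near-continuous time reinforcement learning for continuous state-action spaces. *ALT*, 2024.
- Dani, V., Hayes, T., and Kakade, S. Stochastic linear optimization under bandit feedback. *COLT*, 2008.
- Engle, R. Autoregressive conditional heteroscedasticity with estimates of the variance of United Kingdom inflation. *Econometrica*, 1982.
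- Flynn, H., Watson, J., Posner, I., and Peters, J. Posterior sampling reinforcement learning with Gaussian processes for continuous control. arXiv:2603.08287, 2026.
- Goldie, C. Implicit renewal theory and tails of solutions of random equations. *Ann. Appl. Probab.*, 1991.
- Hairer, M. and Mattingly, J. Yet another look at Harris' ergodic theorem for Markov chains. *Seminar on Stochastic Analysis, Random Fields and Applications VI*, 2011.
- He, J. and Gu, Q. Variance-dependent regret lower bounds for contextual bandits. arXiv preprint, 2025.
- Hu, H. and Simchi-Levi, D. Minimax regret for Sobolev kernel-based reinforcement learning. arXiv:2610.34045, 2026.
- Jaksch, T., Ortner, R., and Auer, P. Near-optimal regret bounds for reinforcement learning. *JMLR*, 2010.
- Janz, D., Burt, D., and González, J. Bandit optimisation of functions in the Matérn kernel RKHS. *AISTATS*, 2020.
- Kakade, S., Krishnamurthy, A., Lowrey, K., Ohnishi, M., and Sun, W. Information theoretic regret bounds for online nonlinear control. *NeurIPS*, 2020.
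- Kesten, H. Random difference equations and renewal theory for products of random matrices. *Acta Math.*, 1973.
- Kirschner, J. and Krause, A. Information directed sampling and bandits with heteroscedastic noise. *COLT*, 2018.
- Latała, R. On some inequalities for Gaussian measures. *Proc. ICM*, 2002. arXiv:math/0304343.
- Latała, R. and Oleszkiewicz, K. Gaussian measures of dilatations of convex symmetric sets. *Ann. Probab.*, 1999.
- Lu, C. and Chen, Z. The statistical value of Lyapunov stability in reinforcement learning. arXiv:2612.20418, 2026.
- Muehlebach, M., He, Z., and Jordan, M. The sample complexity of online reinforcement learning: A multi-model perspective. arXiv:2501.15910, 2025.
- Srinivas, N., Krause, A., Kakade, S., and Seeger, M. Information-theoretic regret bounds for Gaussian process optimization in the bandit setting. *IEEE Trans. Inf. Theory*, 2012.
- Sukhija, B., Treven, L., Dörfler, F., Coros, S., and Krause, A. NeoRL: Efficient exploration for nonepisodic RL. *NeurIPS*, 2024.
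- Sukhija, B., Treven, L., Sferrazza, C., Dörfler, F., Abbeel, P., and Krause, A. SOMBRL: Scalable and optimistic model-based RL. *NeurIPS*, 2025.
- Whitehouse, J., Wu, Z. S., and Ramdas, A. On the sublinear regret of GP-UCB. *NeurIPS*, 2023.
- Zhuang, V. and Sui, Y. No-regret reinforcement learning with heavy-tailed rewards. *AISTATS*, 2021.

# Appendices

## A Bounding the Model Errors with the Information Gain

Let $\bar f$ equal $f^*$ on the cells and $0$ elsewhere. Let $n(t)$ be the episode containing time $t$, and put
$$e_t=\big\|S(x_t)^{-1}(f_{n(t)}-\bar f)(z_t)\big\|,\qquad G=\big(\Gamma+\log(T|\mathcal Q|)\big)^2.$$
We always have $e_t\lesssim1$. Let $\mathcal E$ be the event that $\bar f\in\mathcal M_n$ for all $n$ with $t_n<T$. Call a time $t<T$ *regular* if $\mathcal E$ holds and $t<\tau_{n(t)}$.

**Lemma A.1.**

*(a) $\mathbb P(\mathcal E)\ge1-1/T$.*

*(b) There are at most $1+3d|\mathcal Q|\Gamma$ episodes, and the expected number of irregular times is $O(|\mathcal Q|G)$.*

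*(c) For each cell $Q$, the sum of $e_t^2$ over regular times with $x_t\in Q$ is $O(G)$.*

*Proof.* Fix $Q$ and $j$, and drop them from the notation. The estimator is ridge regression with features $\phi_i=\mathbf 1\{x_i\in Q\}k_{z_i}/\sigma_j(x_i)$ and standard normal noise $w_{i,j}$. Since $\sigma_j\ge\sigma_0$, we have $\log\det\Lambda_t\le2\Gamma$ for $t\le T$.

(a) We use the self-normalized inequality in separable Hilbert spaces (Abbasi-Yadkori, 2012; Whitehouse et al., 2023). For predictable features and conditionally 1-sub-Gaussian noise, it states that with probability at least $1-\delta$, for all $t$,
$$\Big\|\sum_{i<t}\phi_iw_{i,j}\Big\|_{\Lambda_t^{-1}}^2\le\log\det\Lambda_t+2\log(1/\delta).$$
The error of the unclipped mean at $z$ is $\langle k_z,\Lambda_t^{-1}(\sum_{i<t}\phi_iw_{i,j}-f_j^*)\rangle$. With $\delta=1/(d|\mathcal Q|T)$, Cauchy–Schwarz bounds its absolute value by $\beta\omega_{t,j}(z)$. Clipping does not increase the error. A union bound over $Q$ and $j$ gives (a).

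(b) Each completed episode doubles $\mathcal D_t$, and $\log\mathcal D_T\le2d|\mathcal Q|\Gamma$. On $\mathcal E$, each episode has at most $H_0\lesssim\log T$ irregular times. The complement of $\mathcal E$ contributes at most $1$ in expectation.

(c) This is the determinant-doubling argument of Abbasi-Yadkori and Szepesvári (2011). At a regular time $t$ in episode $n$, the eigenvalues of $\Lambda_{t_n}^{-1/2}\Lambda_t\Lambda_{t_n}^{-1/2}$ are at least $1$ and have product at most $2$. Hence $\omega_{t_n,j}^2\le2\omega_{t,j}^2$, and
$$e_t^2\le8\beta^2\sum_ja_{t,j},\qquad a_{t,j}=\frac{\omega_{t,j}(z_t)^2}{\sigma_j(x_t)^2}\le\sigma_0^{-2}.$$
Over the times with $x_t\in Q$, we have $\sum_ta_{t,j}\lesssim\sum_t\log(1+a_{t,j})=\log\det\Lambda_T\le2\Gamma$. Finally, $\beta^2\Gamma\lesssim G$. ∎

## B Proofs of the Upper Bounds

### B.1 Proof of Lemma 2.3

(a) Uniform continuity on $\mathbb R^d$ implies $|V(x)-V(x')|\lesssim1+\|x-x'\|$. Fix one policy $\pi$. Replacing $f^*(x,\pi(x))$ by any $m\in\mathcal B$ changes the left side of the drift condition by $O(1)$.

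(b) By equivalence of norms and part (a) with $m=0$, we have $\sigma_j(x)\lesssim\mathbb EV(S(x)w)\lesssim W(x)$.

For every centered Gaussian vector $X$, every norm $V$ and every $q\ge1$,
$$\|V(X)\|_{L^q}\le\kappa_q\,\mathbb EV(X).$$
This is Szarek's corollary of the S-inequality (Latała and Oleszkiewicz, 1999; see Latała, 2002, Corollary 5.3). Apply it to $S(x_t)w_t$ conditionally on $\mathcal F_t$, and then use Minkowski's inequality. For $q<p$ this gives
$$\|V(x_{t+1})\|_{L^q}\le\gamma\kappa_q\|V(x_t)\|_{L^q}+O(1).$$
The derivative of $\log\kappa_q$ is $\operatorname{Ent}(|g|^q)/(q^2\mathbb E|g|^q)$, which is continuous and positive. So $1-\gamma\kappa_q\gtrsim p-q$ on $[1,p]$, and iterating proves the claim. ∎

**Choice of $q$** When $V$ is a norm, we use
$$q=p_m-\frac{p_m-1}{\log T},\tag{1}$$
with $m=2$ or $m=d+2$. Let $M$ be the supremum of $\|W(x_t)\|_{L^q}$ over all $t$ and all admissible processes. Then $M\lesssim\log T$ and $T^{p_m-q}\lesssim1$.

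### B.2 Regret Decomposition

**Lemma B.1 (Bias).** *Let $\pi\in\Pi$, and let $f$ be measurable with values in $\mathcal B$. The closed loop converges in total variation to a unique invariant law. Moreover $A(\pi,f)\lesssim1$, and there is a function $h$ with $|h|\lesssim W$ such that*
$$h(x)+A(\pi,f)=c(x,\pi(x))+\mathbb Eh\big(f(x,\pi(x))+S(x)w\big).\tag{2}$$

*Proof.* We use Theorems 1.2 and 1.3 of Hairer and Mattingly (2011). Suppose that $PV\le\gamma V+K'$. Suppose also that $P(x,\cdot)$ dominates a fixed positive multiple of a probability measure for all $x$ in $\{V\le R\}$, where $R>2K'/(1-\gamma)$. Then $P$ has a unique invariant law $\nu$, and $|P^t\varphi-\nu(\varphi)|\le C\varrho^tW$ whenever $|\varphi|\le W$. Here $C$ and $\varrho<1$ depend only on the constants in the hypotheses.

The drift condition is Lemma 2.3(a). On the compact set $\{V\le R\}$, the means lie in $\mathcal B$ and $S$ is bounded above and below. The transition densities are therefore bounded below on the unit cube, uniformly in $\pi$ and $f$. With $c_\pi(x)=c(x,\pi(x))$, we get $A(\pi,f)=\nu(c_\pi)\lesssim1$, and $h=\sum_{t\ge0}(P^tc_\pi-\nu(c_\pi))$ satisfies (2). ∎

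**Lemma B.2 (Sensitivity).** *Let $|h|\lesssim W$ and $m,m'\in\mathcal B$. Put $\Delta=|\mathbb Eh(m+S(x)w)-\mathbb Eh(m'+S(x)w)|$ and $e=\|S(x)^{-1}(m-m')\|$.*

*(a) If $V$ is a norm, then $\Delta\lesssim W(x)e$.*

*(b) If the noise is isotropic, then $\Delta\lesssim\|m-m'\|$ and $\Delta\lesssim\sqrt{\log T}\,W(x)e+1/T$.*

*Proof.* Differentiating the Gaussian density along the segment from $m$ to $m'$ gives
$$\Delta\lesssim e\,\sup_{m''\in\mathcal B}\mathbb E\big[Y|g|\big],\qquad Y=W(m''+S(x)w).$$
Here $g$ is the component of $w$ in the direction of $S(x)^{-1}(m-m')$. Since $W$ grows at most linearly, $\|Y\|_{L^2}\lesssim\max_j\sigma_j(x)$. Cauchy–Schwarz now gives the first bound in (b) and, with Lemma 2.3(b), gives (a).

For the last bound, split at $|g|=L=\sqrt{8\log T}$:
$$\mathbb E\big[Y|g|\big]\le L\,\mathbb EY+\|Y\|_{L^2}\,\|g\mathbf 1\{|g|>L\}\|_{L^2}\lesssim L\,W(x)+\sigma(x)/T.$$
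Multiply by $e$ and use $\sigma(x)e\lesssim1$. ∎

Let $h_n$ be the bias of $(\pi_n,f_n)$. Let $\Delta_t$ be the quantity in Lemma B.2 for $h=h_{n(t)}$, $x=x_t$, $m=f_{n(t)}(z_t)$ and $m'=f^*(z_t)$.

**Lemma B.3.** *Algorithm 1 satisfies*
$$R_T\le\mathbb E\sum_{t<T}\big(A(\pi_{n(t)},f_{n(t)})-A^*\big)+\mathbb E\sum_{t<T}\Delta_t+O(|\mathcal Q|G).$$

*Proof.* For $t$ in episode $n$, equation (2) gives
$$c(z_t)-A(\pi_n,f_n)\le h_n(x_t)-\mathbb E[h_n(x_{t+1})\mid\mathcal F_t]+\Delta_t.$$
After taking expectations, the bias terms telescope within episodes. What remains is at most a constant times
$$W(x_0)+\mathbb EW(x_T)+\sum_{n\ge1}\mathbb E\big[W(x_{t_n})\mathbf 1\{t_n<T\}\big].$$
The event $\{t_n<T\}$ is determined at the stopping time $\tau_{n-1}=t_n-H_0$. Applying Lemma 2.3(a) for $H_0$ steps bounds the $n$th summand by
$$\gamma^{H_0}\,\mathbb E\max_{t<T}W(x_t)+O(1)\le\frac1T\sum_{t<T}\mathbb EW(x_t)+O(1)\lesssim1.$$
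Lemma A.1(b) bounds the number of nonzero summands. ∎

### B.3 Proof of Theorem 3.1

Here $\bar f=f^*$ and $G=\tilde O(\Gamma_T^2)$. We may assume $G\le T$, since $R_T\lesssim T$ always.

On $\mathcal E$ we have $A(\pi_n,f_n)\le A^*+1/T$, so the first sum in Lemma B.3 is at most $O(1)$. Lemma A.1 gives $\mathbb E\sum_te_t^2\lesssim G$. It remains to show that $\mathbb E\sum_t\Delta_t=\tilde O(T(G/T)^\alpha)$.

*Diagonal noise.* Take $q$ from (1) with $m=2$. Its conjugate exponent $q'$ is at least $2$, and $e_t\lesssim1$. By Lemma B.2(a) and Hölder's inequality,
$$\mathbb E\sum_t\Delta_t\lesssim\Big(\mathbb E\sum_tW(x_t)^q\Big)^{1/q}\Big(\mathbb E\sum_te_t^{q'}\Big)^{1/q'}\lesssim M\,T\,(G/T)^{1-1/q}.$$

*Isotropic noise.* Take the same $q$ if $V$ is a norm. Otherwise take $q=1$, for which $M\lesssim1$. By Lemma B.2(b), for every $r\ge1$,
$$\Delta_t\lesssim\mathbf 1\{W(x_t)>r\}+\sqrt{\log T}\,\min\{W(x_t),r\}\,e_t+1/T.$$
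Markov's inequality, Cauchy–Schwarz and $\min\{W,r\}^2\le r^{2-q}W^q$ give
$$\mathbb E\sum_t\Delta_t\lesssim TM^qr^{-q}+\sqrt{TM^qr^{2-q}G\log T}+1.$$
With $r=(T/G)^{1/(2+q)}$, this is $\tilde O\big(T(G/T)^{q/(2+q)}\big)$.

For $q=1$ we obtain $\alpha=1/3$. When $V$ is a norm, replacing $q$ by $p_2$ changes either bound by a constant factor, because $T^{p_2-q}\lesssim1$. ∎

### B.4 Proof of Theorem 3.3(a)

On a fixed cube, the RBF kernel has information gain $O(\log^{d+d_u+1}T)$ (Srinivas et al., 2012, Theorem 5). By translation invariance, $G=\tilde O(1)$. Take $q$ from (1) with $m=d+2$.

*Step 1: densities.* Since $e^{-a^2/2}\lesssim(1+a)^{-d-q}$ for $a\ge0$, we have for $m\in\mathcal B$ and $\sigma\ge\sigma_0$
$$\sigma^{-d}e^{-\|x-m\|^2/(2\sigma^2)}\lesssim\sigma^q(\sigma+\|x-m\|)^{-d-q}\lesssim\sigma^q(1+\|x\|)^{-d-q}.$$
Recall that $\sigma(x)\lesssim W(x)$. Averaging over the previous state shows that $x_t$, for $t\ge1$, has density at most
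$$O\big(M^q(1+\|x\|)^{-d-q}\big).\tag{3}$$
Every invariant law $\nu$ from Lemma B.1 satisfies $\nu(W^q)\le M^q$, by convergence in total variation and truncation. So (3) also bounds the density of $\nu$.

*Step 2: the ignored region.* Let $F(x)=\sup_u\|f^*(x,u)-\bar f(x,u)\|$, which vanishes on $[-r,r)^d$. Each $f^*_j$ extends to $\mathbb R^{d+d_u}$ with the same RKHS norm. The Fourier form of this norm has a weight $e^{\|\xi\|^2/2}$, so it dominates every Sobolev norm up to a constant. Applying the Sobolev embedding in $u$ and integrating over $x$ gives $\int F^2\lesssim1$. By Cauchy–Schwarz, the mean of $F$ under any law obeying (3) is $O(\epsilon_r)$, where
$$\epsilon_r=M^qr^{-q-d/2}.$$

*Step 3: optimism.* Fix $\pi$. Let $\bar P$ and $P^*$ be the transition kernels of $(\pi,\bar f)$ and $(\pi,f^*)$. Let $\bar h$ be the bias of the former and $\nu$ the invariant law of the latter. Integrating (2) against $\nu$ and applying Lemma B.2(b) gives
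$$A(\pi,\bar f)-A(\pi,f^*)=\nu(\bar P\bar h-P^*\bar h)\lesssim\nu(F)\lesssim\epsilon_r.$$
On $\mathcal E$ we have $\bar f\in\mathcal M_n$. Hence the first sum in Lemma B.3 is at most $O(1+T\epsilon_r)$.

*Step 4: model errors.* Lemma B.2(b) gives $\Delta_t\lesssim\min\{1,\ \sigma(x_t)e_t+F(x_t)\}$. Time $0$ and the irregular times contribute $\tilde O(r^d)$, and the terms $F(x_t)$ contribute $O(T\epsilon_r)$.

For a cell $Q$, let $r_Q=1+\sup_{x\in Q}\|x\|$, and let $N_Q$ count its visits at times $1\le t<T$. We have $\sigma\lesssim r_Q$ on $Q$, and $\mathbb EN_Q\lesssim TM^qr_Q^{-d-q}$ by (3). By Lemma A.1(c) and Cauchy–Schwarz, the remaining terms contribute at most a constant times
$$\sum_Qr_Q\sqrt{G\,\mathbb EN_Q}\lesssim\sqrt{TGM^q}\,\sum_{i=1}^ri^{\,d-1}\,i^{\,1-(d+q)/2}=\tilde O\big(\sqrt T\,r^{(d+2-q)/2}\big).$$
The last step uses $q\le d+2$.

Altogether,
$$R_T=\tilde O\big(Tr^{-q-d/2}+\sqrt T\,r^{(d+2-q)/2}+r^d\big).$$
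Since $T\asymp r^{2d+2+q}$, each term is $\tilde O(r^{2+3d/2})=\tilde O(T^\vartheta)$. ∎

## C Proofs of the Lower Bounds

### C.1 Excursions

Consider System I or II with $\gamma>0$ and $|f|\le1$. Write $s_t=s(y_t)$ and $\chi_r(s)=\min\{1,s/r\}^{p+1}$.

**Lemma C.1.** *The following hold for $r\ge1$, uniformly over $f$ and over learners.*

*(a) For all $t$, we have $\mathbb P(s_t\ge r)\le\mathbb E\chi_r(s_t)\lesssim r^{-p}$.*

*(b) $\liminf_t\mathbb P(s_t\ge r)\gtrsim r^{-p}$.*

*(c) For all $t,l\ge0$, we have $\mathbb E[\chi_r(s_{t+l})\mid\mathcal F_t]\lesssim r^{-p}+\gamma^ls_t/r$.*

*(d) If $n=Tr^{-p}\gtrsim1$, then $N=\#\{t<T:s_t\ge r\}$ satisfies $\|N\|_{L^2}\lesssim n$.*

*Proof.* Let $X_i=\rho|w_{i,1}|$ and $P_l=X_0\cdots X_{l-1}$. Then $\mathbb EX_i=\gamma$ and $\mathbb EX_i^p=(\gamma\kappa_p)^p=1$. Define $\bar s_0=1$ and $\bar s_{l+1}=1+X_l\bar s_l$. By time reversal, $\bar s_l$ has the law of $\sum_{i\le l}P_i$, which increases to $\bar s_\infty=\sum_{i\ge0}P_i$.

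We use the Kesten–Goldie theorem (Goldie, 1991, Theorem 4.1). If the $X_i>0$ are i.i.d., $\log X_i$ is nonarithmetic, $\mathbb EX_i^p=1$ and $\mathbb EX_i^p\log^+X_i<\infty$, then $a^p\,\mathbb P(\bar s_\infty>a)$ has a positive finite limit as $a\to\infty$.

It follows that $\mathbb P(\bar s_l>a)\lesssim a^{-p}$ for all $a>0$ and all $l$. Therefore
$$\mathbb E\chi_r(6\bar s_l)=\int_0^1(p+1)a^p\,\mathbb P(6\bar s_l>ar)\,da\lesssim r^{-p}.\tag{4}$$

Since $\rho<2$, we have $s_{t+1}\le3+X_ts_t$. By induction,
$$s_{t+l}\le3\bar s_l'+P_l's_t,$$
where primes denote the same variables built from $X_t,X_{t+1},\dots$. These are independent of $\mathcal F_t$. Taking $t=0$ gives $s_l\le4\bar s_l$, so (4) proves (a). Part (c) follows from (4), from $\mathbb EP'_l=\gamma^l$, and from $\chi_r(a+a')\le\chi_r(2a)+2a'/r$.

For (b), note that $|m+sg|$ stochastically dominates $s|g|$ for every $m$. By induction, $s_t$ stochastically dominates $\bar s_t$. Hence $\liminf_t\mathbb P(s_t\ge r)\ge\mathbb P(\bar s_\infty>r)\gtrsim r^{-p}$.

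For (d), part (a) and $p>1$ give $\mathbb E[s_t\mathbf 1\{s_t\ge r\}]\lesssim r^{1-p}$. Expanding $N^2$ and applying (c),
$$\mathbb EN^2\lesssim\sum_{t<T}\mathbb E\big[\mathbf 1\{s_t\ge r\}(n+s_t/r)\big]\lesssim n^2+n.\qquad∎$$

### C.2 A Hypercube Argument

The next lemma is a version of Assouad's method. Let $\hat\sigma_t$ be the noise level of the coordinate that $f$ drives. It equals $s_t$ in System I and $1$ in System II.

**Lemma C.2.** *Let $\varphi_1,\dots,\varphi_D$ be functions of $z$ with $\sum_i|\varphi_i|\le1$. For $\theta\in\{\pm1\}^D$, put $f_\theta=\varepsilon\sum_i\theta_i\varphi_i$. Suppose that for some $J>0$ the following hold under $f_\theta$, uniformly in $\theta$, $i$ and $\varepsilon\in(0,1]$.*

- *(H1) Some continuous policy has $f_\theta(z_t)\ge0$ always, and $\liminf_t\mathbb E[\lambda(x_t)f_\theta(z_t)]\gtrsim\varepsilon J/T$.*
- *(H2) Every learner has $\big\|\sum_{t<T}\lambda(x_t)|\varphi_i(z_t)|\big\|_{L^2}\lesssim J/D$.*
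- *(H3) Every learner has $\mathbb E\sum_{t<T}\varphi_i(z_t)^2/\hat\sigma_t^2\lesssim1$.*

*Then there are constants $\varepsilon_0,c_0>0$ such that, for $\varepsilon\le\varepsilon_0$, every learner has $R_T\ge c_0\varepsilon J-O(1)$ for some $\theta$.*

*Proof.* For small $\varepsilon$, the remainder in Lemma 4.1 satisfies $|\eta_t|\le|f_\theta(z_t)|/2$. Apply that lemma to the policy in (H1) and let its horizon tend to infinity. This gives $T(A_0-A^*)\ge2c_0\varepsilon J$ for some constant $c_0>0$.

Now fix a learner and put $Z_i=\sum_{t<T}\lambda(x_t)\varphi_i(z_t)$. Since $|\eta_t|\lesssim\varepsilon^2\sum_i|\varphi_i(z_t)|$, Lemma 4.1 and (H2) show that under $f_\theta$,
$$R_T\ge2c_0\varepsilon J-\varepsilon\sum_i\theta_i\,\mathbb E_\theta Z_i-O(\varepsilon^2J+1).\tag{5}$$

Let $\theta'$ be $\theta$ with its $i$th sign flipped. By the chain rule and (H3), the laws of the two trajectories satisfy
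$$\int\big(\sqrt{d\mathbb P_\theta}-\sqrt{d\mathbb P_{\theta'}}\big)^2\le\mathrm{KL}(\mathbb P_\theta\|\mathbb P_{\theta'})=2\varepsilon^2\,\mathbb E_\theta\sum_{t<T}\frac{\varphi_i(z_t)^2}{\hat\sigma_t^2}\lesssim\varepsilon^2.$$
By Cauchy–Schwarz and (H2),
$$|\mathbb E_\theta Z_i-\mathbb E_{\theta'}Z_i|\lesssim\varepsilon\sqrt{\mathbb E_\theta Z_i^2+\mathbb E_{\theta'}Z_i^2}\lesssim\varepsilon J/D.$$
Pairing $\theta$ with $\theta'$ shows that the average of $\theta_i\mathbb E_\theta Z_i$ over $\theta$ is $O(\varepsilon J/D)$. Averaging (5) over $\theta$ gives $2c_0\varepsilon J-O(\varepsilon^2J+1)$, which proves the lemma. ∎

### C.3 Proof of Theorem 3.2

**Part (a).** For a continuous $\phi:\mathbb R^d\to[0,1]$, put
$$k(z,z')=\phi(x)\phi(x')\langle u,u'\rangle/D,\qquad\varphi_i(z)=\phi(x)u_i/D.$$
Then $k(z,z)\le1$ and $\|f_\theta\|_k\le\varepsilon$. The kernel has rank at most $D$, so $\Gamma_T\le D\log(1+T)$. For (H1) we use the constant policy $u=\theta$, under which $f_\theta=\varepsilon\phi$.

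Let $\zeta_r(s)=\min\{1,(s/r-1)_+\}$, and let $n$ and $N$ be as in Lemma C.1(d).

*Case 1: $p\ge2$.* Use System I with $S=I$, and take $\phi\equiv D/\sqrt T$ and $J=D\sqrt T$. Then $|\varphi_i|\le T^{-1/2}$, and (H1)–(H3) are immediate.

*Case 2: $p<2$, isotropic noise.* Use System I with $d=1$, and take
$$\phi=\zeta_r(s(y)),\qquad r=(T/D^2)^{1/(2+p)},\qquad J=n=D^2r^2.$$
Lemma C.1(b) at level $2r$ gives (H1). The sums in (H2) and (H3) are at most $N/D$ and $N/(D^2r^2)$, so both conditions follow from Lemma C.1(d).

*Case 3: $p<2$, diagonal noise.* Use System II, and take
$$\phi=\zeta_r(s(y))\,\frac r{s(y)},\qquad r=(T/D^2)^{1/p},\qquad n=D^2,\qquad J=rn.$$
Now $\lambda\phi=be^{-1/2}r\,\zeta_r(s(y))$, so Lemma C.1(b) again gives (H1). The sums in (H2) and (H3) are at most $rN/D$ and $N/D^2$, and Lemma C.1(d) applies.

In each case $J=D^{2\alpha}T^{1-\alpha}\ge\sqrt T$. Lemma C.2 with $\varepsilon=\min\{\varepsilon_0,B\}$ proves (a).

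**Part (b).** If $p\ge2$, the kernel $uu'$ suffices, by Case 1 with $D=1$.

If $p<2$, let $k_l$ be the kernel of Case 2 or Case 3 with $D=1$ and $r=2^l$. Put
$$k=\sum_{l\ge0}a_l^2k_l,\qquad a_l^2\propto e^{-\sqrt l},\qquad\sum_la_l^2=1.$$
For positive semidefinite matrices, $\log\det(I+X+Y)\le\log\det(I+X)+\operatorname{tr}Y$. With $L=\lceil4\log^2T\rceil$, this gives
$$\Gamma_T\le L\log(1+T)+T\sum_{l\ge L}a_l^2=O(\log^3T).$$

Given $T$, round the value of $r$ from part (a) up to a power $2^l$. Then $l\lesssim\log T$, and $n$ and $J$ change by bounded factors, so (H1)–(H3) still hold. Since $k-a_l^2k_l$ is positive semidefinite, $\|f_\theta\|_k\le\varepsilon/a_l$. Apply Lemma C.2 with $\varepsilon=a_l\min\{\varepsilon_0,B\}\ge e^{-O(\sqrt{\log T})}$. ∎

### C.4 Proof of Theorem 3.3(b)

Let $\mathbf e$ be the first unit vector of $\mathbb R^{d_u}$, and put
$$\psi(u)=e^{-\|u-\mathbf e\|^2/2}-e^{-\|u+\mathbf e\|^2/2}.$$
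Then $|\psi|\le1$, its squared RBF norm is at most $2$, and $\psi(a\mathbf e)$ has the sign of $a$.

If $p\ge d+2$, use System I with $S=I$, $D=1$ and $\varphi_1=T^{-1/2}\psi(u)e^{-\|x\|^2/2}$. With the policy $u=\theta\mathbf e$, conditions (H1)–(H3) hold for $J=\sqrt T$, which proves the claim.

Now let $p<d+2$. We prove the bound $T^\vartheta$ for System I with parameter $\gamma$. This settles $d=1$. For $d\ge2$, apply the same bound with a slightly smaller parameter, so that Assumption 2.2 holds at rate $\gamma$, and use the continuity of $p(\cdot)$.

*Construction.* Put $r=\lceil T^{1/(2d+2+p)}\rceil$ and $D=r^d$. Let $\xi_1,\dots,\xi_D$ be the points of $\ell\cdot\{r,\dots,2r-1\}^d$, and let $b_i(x)=e^{-\|x-\xi_i\|^2/2}$. Choose the constant $\ell\ge4$ so large that $\sum_{j\ne i}b_j\le1/4$ on the unit ball around $\xi_i$. Put
$$\varphi_i=c_1r^{-d/2}\psi(u)b_i(x),\qquad n=Tr^{-d-p}\asymp r^{d+2},\qquad J=Tr^{-p-d/2}\asymp T^\vartheta.$$
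The sum $\sum_ib_i$ is bounded by a constant. So for a small constant $c_1>0$, we have $\sum_i|\varphi_i|\le1$ and
$$\Big\|\sum_i\theta_i\varphi_i\Big\|_k^2\le2c_1^2r^{-d}\sum_{i,j}b_i(\xi_j)\le1.$$

*Condition (H1).* Let $\Theta=\sum_i\theta_ib_i$, and use the policy $u=\operatorname{clip}_{[-1,1]}(4\Theta(x))\,\mathbf e$. Then $f_\theta\ge0$ everywhere. On the unit balls around the $\xi_i$ we have $|\Theta|\ge1/4$, and hence $f_\theta\gtrsim\varepsilon r^{-d/2}$.

By Lemma C.1(a) and (b), there is a constant $C_1$ with $\liminf_t\mathbb P(r\le s_t\le C_1r)\gtrsim r^{-p}$. On this event, the conditional density of $x_{t+1}$ is $\gtrsim r^{-d}$ on all $r^d$ balls. Therefore $\liminf_t\mathbb Ef_\theta(z_t)\gtrsim\varepsilon r^{-p-d/2}=\varepsilon J/T$.

*Visits to one bump.* Let $\tilde b_i=b_i\mathbf 1\{\|x-\xi_i\|\le r\}$ and $N_i=\sum_{t<T}\tilde b_i(x_t)$. On the support of $\tilde b_i$ we have $3r\le y\lesssim r$, so $s(y)\asymp r$. This support is at distance at least $r$ from every possible conditional mean of $x_{t+1}$. Hence
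$$\mathbb E[\tilde b_i(x_{t+1})\mid\mathcal F_t]\lesssim s_t^{-d}e^{-r^2/(2s_t^2)}\lesssim r^{-d}\chi_r(s_t).$$
Lemma C.1(a) gives $\mathbb EN_i\lesssim n$. When $\tilde b_i(x_t)>0$, we have $s_t\lesssim r$, and Lemma C.1(c) gives
$$\sum_{t<t'<T}\mathbb E[\tilde b_i(x_{t'})\mid\mathcal F_t]\lesssim n+1.$$
Expanding the square, $\mathbb EN_i^2\lesssim(n+1)\,\mathbb EN_i\lesssim n^2$.

*Conditions (H2) and (H3).* Outside the support of $\tilde b_i$ we have $b_i\le e^{-r^2/2}$, and $Te^{-r^2/2}\lesssim1$. Therefore
$$\Big\|\sum_{t<T}|\varphi_i(z_t)|\Big\|_{L^2}\lesssim r^{-d/2}n=J/D,\qquad\mathbb E\sum_{t<T}\frac{\varphi_i(z_t)^2}{s_t^2}\lesssim r^{-d}(nr^{-2}+1)\lesssim1.$$

Lemma C.2 with $\varepsilon=\min\{\varepsilon_0,B\}$ gives $\sup_{f^*}R_T\gtrsim T^\vartheta$ for all large $T$. ∎
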